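# A Deterministic Network-Independent Resetting Algorithm with Auxiliary Timers for Global Synchronization of Pulse-Coupled Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a single deterministic algorithm synchronizes pulse-coupled oscillators globally and robustly over every rooted directed graph, assuming a common frequency and instantaneous pulses. The agents are anonymous and know nothing about the network, not even a bound on its size. Besides its phase, each agent keeps two bounded real variables and one bit, and it sends pulses of three kinds at a bounded rate. Every solution synchronizes in finite time, and synchrony is uniformly globally asymptotically stable. We also give two algorithms that use one kind of pulse and two real variables per agent. One synchronizes all rooted digraphs in finite time, with no stability claim. The other synchronizes all strongly connected digraphs stably and in fixed time. Auxiliary state is necessary: no common, well-posed, non-Zeno phase update rule makes synchrony globally asymptotically stable on all rooted digraphs. The algorithms rest on a discontinuous response curve whose arithmetic excludes every rotating wave. This curve is obtained by a category argument, and we give no explicit bound on the synchronization time.

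## I. Introduction

Consider $N$ pulse-coupled oscillators (PCOs), or agents, placed at the vertices of a fixed directed graph (digraph). The phase $\tau_i\in[0,1]$ of agent $i$ grows at rate $1/T$ and returns to $0$ when it reaches $1$. In the classical model, the agent then sends a pulse that arrives without delay, and each out-neighbor $j$ applies a phase update rule

$$\tau_j^+\in\mathcal R(\tau_j).\tag{1}$$

The aim is to drive $\tau$, from every initial condition, to the synchronization set

$$\mathcal A_s:=\{\mu\mathbf 1_N:\mu\in[0,1]\}\cup\{0,1\}^N.\tag{2}$$

This can be done only if the digraph is rooted.

Javed, Poveda and Chen [1] proved that a binary rule (1) synchronizes every rooted digraph almost surely, provided each agent tosses a coin to decide whether to send its pulse. They left open whether a deterministic resetting algorithm can do the same. Their algorithm needs no tuning, so a full deterministic counterpart should meet three requirements:

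- **(R1)** One rule serves all agents and all networks. It uses no labels and no bound on size or degree.
- **(R2)** An agent has a compact state space and a bounded pulse rate, both independent of the network.
- **(R3)** The closed loop is a well-posed hybrid system, and synchrony is uniformly globally asymptotically stable (UGAS).

The last two requirements exclude degenerate answers. For instance, the rule "fire on receiving a pulse unless your phase is exactly $0$" synchronizes on paper, but it has no refractory time and its regularization has Zeno solutions [2, Remark 3].

We construct an algorithm $\mathcal H_\star$ that meets (R1)–(R3) on all rooted digraphs. It uses auxiliary state, which Proposition V.1 shows to be unavoidable, and three kinds of pulses. The table lists it together with two algorithms whose pulses are all alike. All three satisfy (R1) and (R2), and all initial values, including auxiliary ones, are arbitrary.

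| Algorithm | State of an agent | Kinds of pulses | Digraphs | Conclusion |
|---|---|---|---|---|
| $\mathcal H_\star$ (Theorem IV.2) | three reals, one bit | three | rooted | finite-time synchronization, (R3) |
| $\mathcal H_w$ (Theorem III.3) | two reals | one | rooted | finite-time synchronization |
| $\mathcal H_s$ (Theorem III.4) | two reals | one | strongly connected | fixed-time synchronization, (R3) |

We now compare these results with earlier work.

First, known deterministic results restrict the initial condition or the network, or require tuning. Delay-advance rules synchronize rooted digraphs when the phases start in a half circle [3]. The binary rule synchronizes strongly connected digraphs globally when its thresholds are below $1/N$ [4]. It is shown in [2] that this order cannot be improved, that no tuning is needed on rooted acyclic digraphs, and that on some rooted digraphs every tuning fails. Lyu [5] added auxiliary variables to an inhibitory rule and obtained global synchronization on all trees. To our knowledge, no earlier deterministic algorithm meets (R1)–(R3), even on strongly connected digraphs.

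Next, randomization is known to remove such restrictions. See [6] for strongly connected digraphs, [5] for undirected graphs, and [1], [2] for rooted digraphs.

Finally, in models with synchronous rounds, deterministic anonymous agents with a fixed finite set of states cannot synchronize all networks from all initial states [7], [8], whereas unbounded memory suffices [9]. Our agents lie between these cases. Their state space is fixed and compact, and finite precision gives approximate synchronization on any given network, but the precision needed depends on $N$.

The main obstacle is a rotating wave, in which agents around a cycle fire shortly before their in-neighbors and so are refractory when the pulses arrive. We let an agent speed up by an amount that increases with the lateness of such a pulse. This amplifies differences, as in the work of Mirollo and Strogatz [10]. A maximum principle then shows that a persistent wave, on any digraph, forces a rational relation between a lag and a period. The response curve is chosen to jump over all such relations at once. The use of arithmetic to exclude periodic patterns of every size is in the spirit of Kari's aperiodic tilings [11].

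Section II collects preliminaries. Section III introduces and analyzes the timer algorithms. Section IV uses one of them to replace the coin of [1]. Section V contains negative results, and Section VI concludes.

**Notations.** The all-ones vector is $\mathbf 1_N$, and $|\xi|_{\mathcal A}$ is the Euclidean distance from $\xi$ to $\mathcal A$. A *gap* of a compact set $K\subset\mathbb R$ is a bounded component of $\mathbb R\setminus K$.

## II. Preliminaries

### A. Graph Theory

Digraphs are finite and have no self-arcs. An edge $(i,j)$ carries pulses from $i$ to $j$. A *root* is a vertex from which every vertex can be reached, and a digraph with a root is *rooted*. By a *component* we mean a strongly connected component.

The roots of a rooted digraph form its *root component*, which no edge enters. The components can be listed, starting with the root component, so that edges between different components go forward in the list.

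### B. Hybrid Dynamical Systems

A hybrid dynamical system (HDS) [12] flows by $\dot\xi=f(\xi)$ in a set $C$ and jumps by $\xi^+\in G(\xi)$ from a set $D$. Solutions are indexed by the time $t$ and the jump count $k$. The HDS is *well-posed* if $C$ and $D$ are closed, $f$ is continuous, and $G$ is locally bounded, has closed graph, and is nonempty on $D$.

As in [1], [2], simultaneous events are processed one at a time in any order, and set-valued maps allow any choice. Our positive results hold for all solutions, and hence for every deterministic way of making these choices.

### C. Stability and Convergence Notions

A compact set $\mathcal A$ is **UGAS** if there is a class-$\mathcal{KL}$ function $\beta$ such that all solutions satisfy

$$|\xi(t,k)|_{\mathcal A}\le\beta(|\xi(0,0)|_{\mathcal A},\,t+k).\tag{3}$$

It is globally finite-time attractive (**GFTA**) if every maximal solution stays in $\mathcal A$ after a finite time. It is globally fixed-time attractive (**GFxTA**) if that time is bounded over all solutions of the given system.

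We use the following facts about a well-posed HDS for which $C\cup D$ is compact and all maximal solutions are complete.

- **(H1)** Every sequence of maximal solutions has a subsequence that converges graphically to a complete solution [12, Ch. 6].
- **(H2)** A compact set that is strongly forward invariant and uniformly attractive is Lyapunov stable [12, Prop. 7.5].
- **(H3)** A Lyapunov stable compact set that attracts all maximal solutions is UGAS [12, Thm. 7.12].

## III. Deterministic Resetting Algorithms with a Nonresonant Response

In this section the natural period is $1$, and $\rho:=1/10$.

### A. Hybrid Models

Define the Cantor sets

$$K_0:=\Big\{\sum_{n\ge2}\epsilon_n10^{-n!}:\epsilon_n\in\{0,1\}\Big\},\qquad K:=(\rho+K_0)\cup(1-K_0).$$

Then $\rho,1\in K$ and $K\subset[\rho,3\rho/2]\cup[4/5,1]$. Let $W$ be the linear span of $K$ over $\mathbb Q$.

**Definition III.1.** A *staircase* is a continuous nonincreasing function $h:[\rho,1]\to[0,\rho]$ that is constant on each gap of $K$ and has $h(\rho)=\rho$ and $h(1)=0$. It is **nonresonant** if:

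- (a) $h(3\rho/2)>\rho/2$;
- (b) the value of $h$ on each gap of $K$ lies outside $W$;
- (c) $h(P)/P$ is irrational for every $P\in K\setminus\{\rho,1\}$.

**Lemma III.1.** *A nonresonant staircase exists.*

The proof is in the Appendix. We fix one such $h$ for all networks and define the response

$$F(\lambda):=\{P\in K:h(P)=\lambda\},\qquad\lambda\in[0,\rho].$$

It has the following properties.

- **(F1)** $F$ has nonempty values and compact graph. If $\lambda<\tilde\lambda$, every element of $F(\lambda)$ exceeds every element of $F(\tilde\lambda)$.
- **(F2)** If $\lambda\in W$, then $F(\lambda)$ is a singleton. In particular, $F(0)=\{1\}$ and $F(\rho)=\{\rho\}$.
- **(F3)** If $\lambda\le\rho/2$, then $F(\lambda)\subset[4/5,1]$.

Property (F1) holds because $h$ is continuous, monotone and onto, and the endpoints of gaps belong to $K$. For (F2), if $F(\lambda)$ has two points, then $h=\lambda$ on a gap between them, and (b) applies. Property (F3) follows from (a).

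Agent $i$ keeps a *timer* $\sigma_i$ and a *deadline* $d_i$ in the set

$$Z:=\{(\sigma,d):0\le\sigma\le d,\ \rho\le d\le1\}.$$

The flow set is $Z^N$, on which $\dot\sigma_i=1$ and $\dot d_i=0$. When $\sigma_i=d_i$, the agent *fires*: it resets $(\sigma_i,d_i)$ to $(0,1)$ and sends a pulse, which is either *strong* or *weak*. Each out-neighbor $j$ keeps its timer and sets

$$d_j^+=\min\{d_j,q\},\tag{4}$$

where $q\in Q_s(\sigma_j)$ for a strong pulse and $q\in Q_w(\sigma_j)$ for a weak one, with

$$Q_s(\sigma):=\begin{cases}F(\sigma)&\sigma<\rho,\\ \{\sigma\}&\sigma\ge\rho,\end{cases}\qquad
Q_w(\sigma):=\begin{cases}F(\sigma/4)&\sigma<2\rho,\\ F(\rho/2)\cup\{2\rho\}&\sigma=2\rho,\\ \{\sigma\}&\sigma>2\rho.\end{cases}$$

The value $q=\sigma_j$ makes agent $j$ fire before time can advance. The quantity $\sigma_i+1-d_i$ is a phase in the usual sense: it grows at unit rate, is advanced by pulses, and is reset from $1$ to $0$.

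We consider three algorithms.

- $\mathcal H_s$: all pulses are strong.
- $\mathcal H_w$: all pulses are weak, and at $\sigma_j=2\rho$ the receiver always takes $q=2\rho$.
- $\mathcal H_2$: a pulse is strong if the sender's timer is below $3\rho$ when it fires, and weak if it is above $3\rho$. At $3\rho$ it may be either.

In $\mathcal H_s$ and $\mathcal H_w$, a pulse carries no information other than its time.

**Lemma III.2.** *In all three algorithms, consecutive firings of an agent are between $\rho$ and $1$ apart, and maximal solutions exist for all $t\ge0$. The systems $\mathcal H_s$ and $\mathcal H_2$ are well-posed.*

*Proof.* Every $q$ in (4) is at least $\max\{\sigma_j,\rho\}$, so jumps preserve $Z^N$. Flow is possible whenever no agent can fire. Since deadlines lie in $[\rho,1]$, the first assertion follows. The maps $Q_s$ and $Q_w$ have closed graphs by (F1) and the identity $F(\rho)=\{\rho\}$. The graph of the jump map is therefore a finite union of compact sets. ∎

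### B. Stability Analysis

Let $\mathcal B:=\{(\sigma,d):\sigma\in\mathcal A_s,\ d=\mathbf 1_N\}$. This set is strongly forward invariant, because $Q_s$ and $Q_w$ both equal $\{1\}$ at $\sigma=0$ and at $\sigma=1$.

**Theorem III.3.** *Consider $\mathcal H_w$ or $\mathcal H_2$ on a rooted digraph, or $\mathcal H_s$ on a strongly connected digraph. For every maximal solution there is a $t_0$ such that, from time $t_0$ on, every agent fires exactly at the times $t_0+n$, $n\in\mathbb Z_{\ge0}$. In particular, $\mathcal B$ is GFTA.*

**Theorem III.4.** *On every strongly connected digraph, $\mathcal H_s$ renders $\mathcal B$ UGAS and GFxTA.*

To prove these theorems, fix a maximal solution. A statement holds for *late* firings if it holds for all firings after some time.

For a firing $x$, let $t(x)$ be its time, $x'$ the next firing of the same agent, and $I(x):=t(x')-t(x)$ its *interval*.

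Let $(i,j)$ be an edge and $y$ a firing of $i$ with $t(y)\ge1$. We write $y\to x$ if $x$ is the last firing of $j$ with $t(x)\le t(y)$, regardless of the order of jumps at time $t(y)$. The *lag* is $\ell(y,x):=t(y)-t(x)$. If the lag is positive, then $j$ receives the pulse with $\sigma_j=\ell(y,x)$ and does not fire at that time. Hence

$$\ell(y,x)<\rho\ \text{ if $y$ is strong},\qquad\ell(y,x)\le2\rho\ \text{ if $y$ is weak},\tag{5}$$

and the second inequality is strict in $\mathcal H_w$.

The *weighted lag* is $\ell(y,x)$ if $y$ is strong and $\ell(y,x)/4$ if $y$ is weak. Let $\lambda(x)$ be the largest weighted lag over all $y\to x$, or $0$ if there is no such $y$.

Let $P(x)$ be the deadline of the agent just before time $t(x')$. By (4) and (F1), late firings satisfy

$$P(x)\in F(\lambda(x)),\qquad I(x)\le P(x),\qquad\lambda(x)\le h(I(x)).\tag{6}$$

We call $x$ **free** if $I(x)=P(x)$.

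The first lemma says that firings within a component eventually correspond one to one.

**Lemma III.5.** *Let $(i,j)$ be an edge within a component. For each late firing $x$ of $j$ there is exactly one firing $y$ of $i$ with $y\to x$. Moreover, $y'\to x'$ and*

$$\ell(y',x')=\ell(y,x)+I(y)-I(x).\tag{7}$$

*Proof.* Number the firings of each agent in order. The relation $\to$ sends the $n$th firing of $i$ to the $\pi(n)$th firing of $j$, where $\pi$ is nondecreasing.

Suppose that $y\to x$ and $y'\to x$. Then $\ell(y',x)\ge I(y)\ge\rho$, so $y'$ is weak by (5). In that case $I(y)\ge3\rho$ in $\mathcal H_2$, and $I(y)\ge2\rho$ in $\mathcal H_w$. Both contradict (5). Thus $\pi$ is strictly increasing, and the offset $\pi(n)-n$ is nondecreasing.

The edge lies on a cycle. Following $\to$ around this cycle takes a firing to a firing of the same agent that is not later, so the offsets met on the way have sum at most $0$. Letting $n\to\infty$, we see that each of these nondecreasing integer offsets has a finite limit. So $\pi(n)-n$ is eventually constant, and the claims follow. ∎

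Call a component $S$ **ready** in either of two cases:

- $S$ is the root component.
- The algorithm is $\mathcal H_w$ or $\mathcal H_2$, and from some time $t_0$ on, all in-neighbors of $S$ outside $S$ fire exactly at the times $t_0+n$.

In the second case we call the times $t_0+n$ *beats*. Late pulses that enter a ready component from outside are weak.

**Lemma III.6.** *Let $x$ be a late firing in a ready component $S$. At least one of the following holds:*

1. *There is a free firing $z$ in $S$, called a **driver** of $x$, with $t(z')=t(x')$ and $I(z)\le I(x)$.*
2. *$S$ is not the root component, $t(x')$ is a beat, and $I(x)\ge2\rho$.*

*Proof.* If $x$ is free, take $z=x$. Otherwise a pulse sent at time $t(x')$, in an earlier jump than $x'$, lowered the deadline to the timer value $I(x)$.

If that pulse came from outside $S$, it was weak and was sent at a beat. The definition of $Q_w$ and (F3) then give $I(x)\ge2\rho$.

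If it came from inside $S$, then by Lemma III.5 it is $y'$ for some $y\to x$. Here $t(y')=t(x')$ and $I(y)\le I(x)$, so we repeat the argument with $y$. The process ends because each step moves to an earlier jump at the same time. ∎

The next proposition is the maximum principle that excludes rotating waves.

**Proposition III.7.** *Let $S$ be a ready component, and let $P^*:=\liminf I(x)$, taken over firings in $S$ as $t(x)\to\infty$.*

1. *If $S$ is the root component and all its late pulses are of the same kind, then $P^*=1$.*
2. *In $\mathcal H_2$, we have $P^*>3\rho/2$.*

*Proof.* We derive a contradiction in each of two cases:

- Case (i): the hypotheses of item 1 hold and $P^*<1$.
- Case (ii): the algorithm is $\mathcal H_2$ and $P^*\le3\rho/2$.

We work with sequences of firings in $S$ whose times tend to infinity. We suppress the sequence index and pass to subsequences when needed.

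In both cases, Lemma III.6 shows that a sequence with $I(x)\to P^*$ has drivers $z$. They satisfy $P(z)=I(z)\to P^*$. Therefore $P^*\in K$ and

$$\lambda(z)\to\lambda^*:=h(P^*).$$

By (6), $\limsup\lambda(x)=\lambda^*$ over all firings in $S$. By (F2), $\lambda^*>0$. In case (ii), Definition III.1(a) gives $\lambda^*>\rho/2$.

Put $s:=4\lambda^*$ in case (i) with weak pulses, and $s:=\lambda^*$ otherwise. Call a sequence $x$ **critical** if $\lambda(x)\to\lambda^*$ and $I(x)\to P^*$. The drivers above form a critical sequence.

*Step 1: criticality propagates upstream.* Let $x$ be critical, and choose $y\to x$ with weighted lag $\lambda(x)$. We claim that $y$ is a firing in $S$ and that

$$\ell(y,x)\to s,\qquad\ell(y',x')\le s+o(1).\tag{8}$$

In case (i) this is immediate. In case (ii), the weighted lag of $y$ eventually exceeds $\rho/2$, so $y$ is strong and hence belongs to $S$. By (5) and (7),

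$$I(y)\le\tfrac32\rho+2\rho-\lambda^*+o(1),$$

which is eventually less than $3\rho$. So $y'$ is also strong, and (8) follows.

Now (7) and (8) give $I(y)\le P^*+o(1)$. By the definition of $P^*$, we get $I(y)\to P^*$, and then $\ell(y',x')\to s$ by (7). Thus

$$\lambda(x')\to\lambda^*.\tag{9}$$

Let $\hat x$ be a driver of $y$. Then $\hat x$ is critical, and $t(\hat x)-t(y)=I(y)-I(\hat x)\to0$. Consequently,

$$t(\hat x)-t(x)\to s,\qquad t(\hat x')-t(x')=\ell(y',x').\tag{10}$$

Iterating gives critical sequences $x_0,\dots,x_N$ with $x_{a+1}=\hat x_a$.

*Step 2: $F$ does not jump at $\lambda^*$.* For each agent $i$ in the network, let $b_i$ be its last firing time at or before $t(x_0)$.

The first jump at any firing time is not caused by a simultaneous pulse. It therefore ends the interval of a free firing, and this interval belongs to $K$. By induction, every firing time in $[t(x_0),t(x_0)+N]$ lies in $b_i+E$ for some $i$. Here $E$ is the set of sums of at most $(N+1)/\rho$ elements of $K$, including the empty sum. The set $E$ is compact, is contained in $W$, and does not depend on the sequence index.

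Two of the $N+1$ times $t(x_0),\dots,t(x_N)$ share the same $i$, so their difference lies in $E-E$. By (10) and compactness, $ms\in E-E\subset W$ for some integer $m\ge1$. Hence $\lambda^*\in W$, and (F2) gives $F(\lambda^*)=\{P^*\}$.

*Step 3: a rational relation.* If $x$ is critical, then (9), (F1) and Step 2 give $P(x')\to P^*$. Since $I(x')\le P(x')$, the sequence $x'$ is critical too.

Along a subsequence, two fixed members $x_a$ and $x_{a+m}$ of the chain are firings of the same agent. They are separated by a fixed number $w\ge1$ of that agent's intervals, each of which tends to $P^*$. By (10),

$$ms=wP^*.$$

So $h(P^*)/P^*$ is rational. Since $P^*<1$, Definition III.1(c) forces $P^*=\rho$.

*Step 4: the endpoint.* If $P^*=\rho$, then $\lambda^*=\rho$. The pulses $y$ and $y'$ in Step 1 are then strong, so $s=\rho$ and $w=m$. By (5) and the exact identity in (10),

$$t(x_{a+m}')-t(x_a')<m\rho.$$

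The left side is a sum of $m$ intervals of one agent, each at least $\rho$. This is a contradiction. ∎

**Proposition III.8.** *There is a time at which all agents of the root component fire. For any other ready component, there are arbitrarily late beats at which all its agents fire.*

*Proof.* In $\mathcal H_w$ and $\mathcal H_2$, late free firings in a ready component have interval at least $4/5$. For $\mathcal H_w$ this follows from (F3). For $\mathcal H_2$ it follows from Proposition III.7(2), since free intervals belong to $K$.

Suppose first that $S$ is the root component. In $\mathcal H_2$, Lemma III.6 shows that all late intervals in $S$ are at least $4/5$, so all late pulses are weak. Proposition III.7(1) therefore applies to each of the three algorithms. Intervals tend to $1$, and lags tend to $0$ by (6).

If $S$ is a single vertex, there is nothing to prove. Otherwise, follow $\to$ from a late firing along a fixed closed walk through all vertices of $S$. We arrive at a firing of the original agent less than $\rho$ earlier, which must be the original firing. All lags on the walk are therefore zero, and all agents of $S$ fire together.

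Now suppose that $S$ is not the root component. By Lemma III.6, late firings in $S$ satisfy

$$I(x)<4/5\quad\Longrightarrow\quad t(x')\text{ is a beat}.\tag{11}$$

*Case 1: there are arbitrarily late $x$ in $S$ with $I(x)<3/5$.* For such an $x$, the time $t(x')$ is a beat. Let $y\to x$ with $y$ in $S$. By (5) and (7), $I(y)\le I(x)+2\rho<4/5$. So $t(y')$ is a beat within $2\rho$ of $t(x')$, and the two times are equal. It follows that $I(y)\le I(x)<3/5$. Repeating this argument upstream, and using Lemma III.5 and strong connectivity, we find that all agents of $S$ fire at $t(x')$.

*Case 2: all late intervals in $S$ are at least $3/5$.* Choose $j\in S$ with an in-neighbor outside $S$. Let $x_n$ be the last firing of $j$ at or before the beat $t_0+n$, and let $\ell_n\in[0,2\rho]$ be the corresponding lag. Then

$$0<t(x_{n+1})-t(x_n)=1+\ell_n-\ell_{n+1}\le6/5.$$

If $x_n'\ne x_{n+1}$, then $t(x_n')$ is not a beat. So $I(x_n)\ge4/5$ by (11), and $I(x_n')\le2/5$, which is excluded for large $n$. Hence, for large $n$,

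$$x_{n+1}=x_n',\qquad\ell_{n+1}=\ell_n+1-I(x_n).$$

The bounded sequence $\ell_n$ is thus eventually nondecreasing, and $I(x_n)\to1$. By (6), $\ell_n/4\le h(I(x_n))\to0$. So $\ell_n=0$ for large $n$, and $j$ eventually fires exactly at the beats.

An agent with this property has $\lambda(x)\le h(1)=0$ at its late firings. By Lemma III.5, its in-neighbors in $S$ have the property as well. By strong connectivity, so do all agents of $S$. ∎

*Proof of Theorem III.3.* Suppose that no edge enters a set $U$ of agents and that all of $U$ fires at time $t$. After the last jump at that time, every agent of $U$ is in state $(0,1)$. From then on these agents fire exactly at the times $t+n$.

By Proposition III.8, this applies to the root component. Now go through the components in the order of Section II-A. If all earlier components eventually fire exactly at common beats, then the next one is ready. By Proposition III.8, it fires together with them at some beat, and the observation applies to their union. Induction completes the proof. ∎

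*Proof of Theorem III.4.* If all timers exceed $\rho$, then the next firing spreads to every agent at the same time, by strong connectivity. The solution then enters $\mathcal B$ within one time unit.

Suppose there are maximal solutions whose entrance times into $\mathcal B$ tend to infinity. By (H1), a subsequence converges graphically to a complete solution. By Theorem III.3, this limit visits the state with $\sigma=\frac12\mathbf 1_N$ and $d=\mathbf 1_N$. All but finitely many members of the subsequence therefore have all timers above $\rho$ at a bounded time, which is a contradiction.

Since $\mathcal B$ is strongly forward invariant, it is GFxTA. It is UGAS by (H2) and (H3). ∎

**Remark III.1.** The two kinds of pulses in $\mathcal H_2$ serve different purposes. Lemma III.5 needs an agent to fire whenever a neighbor fires for the second time. Strong pulses ensure this even at the threshold $\rho$, because $F(\rho)=\{\rho\}$. The price is that waves of period close to $\rho$ become possible. Weak pulses cannot produce such short intervals, so a synchronized upstream component does not interfere with the maximum principle that removes these waves.

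## IV. Deterministic Vertex-Triggering Algorithm

Theorem III.3 does not assert Lyapunov stability on rooted digraphs. Indeed, an agent slightly ahead of a root moves further ahead before it is captured. To obtain stability, we run $\mathcal H_2$ in the background and let it supply the bit that is drawn at random in [1].

### A. Well-Posed Hybrid Dynamical System

Choose the time unit of $\mathcal H_2$ so that the oscillator period $T$ is an irrational number in $(0,1)$. This choice does not depend on the network.

In the algorithm $\mathcal H_\star$, agent $i$ has state

$$(\tau_i,v_i,\sigma_i,d_i)\in[0,1]\times\{0,1\}\times Z.$$

During flows, $\dot\tau_i=1/T$, the bit $v_i$ is constant, and $(\sigma_i,d_i)$ evolves as before. There are two types of jumps.

- **Firing**, when $\sigma_i=d_i$. The agent acts as in $\mathcal H_2$ and also sets $v_i^+=1$.
- **Tick**, when $\tau_i=1$. The agent sets $\tau_i^+=0$ and $v_i^+=0$. If $v_i$ was $1$, it sends a third kind of pulse, a *clock pulse*. Each out-neighbor $j$ then applies the binary update

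$$\tau_j^+=v_j.\tag{12}$$

**Lemma IV.1.** *On every digraph, $\mathcal H_\star$ is well-posed, and its maximal solutions are complete and uniformly non-Zeno. The pulse rate of each agent is bounded independently of the digraph.*

*Proof.* Both types of jumps have compact graphs and preserve the state space. Flow is possible when no jump is enabled. Firings of an agent are at least $\rho$ apart, and it sends at most one clock pulse between consecutive firings. Between two ticks of an agent, either time $T$ elapses or the agent receives a clock pulse. This bounds the number of jumps per unit time. ∎

### B. Global Synchronization

Let $\mathcal A$ be the compact set of all states with $\tau\in\mathcal A_s$, the other variables being unrestricted. The following is our main result.

**Theorem IV.2.** *On every rooted digraph, $\mathcal H_\star$ renders $\mathcal A$ UGAS and GFTA.*

We first record how clock pulses spread.

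**Lemma IV.3.** *Suppose that all agents on a path have $v_i=1$ just before time $t$, and that the first agent on the path ticks at time $t$. Then all of them tick at time $t$.*

*Proof.* Only an agent's own tick clears its bit. So the first tick at time $t$ of an agent on the path sends a clock pulse. The next agent has either ticked already at time $t$ or still has its bit set. In the latter case, (12) moves its phase to $1$, where it stays until the agent ticks. This tick occurs before time advances. The claim follows by induction along the path. ∎

*Proof of Theorem IV.2.* Define the *position* of agent $i$ by

$$\theta_i:=t-T\tau_i\pmod T.$$

Positions are constant during flows and firings. An agent can tick at time $t$ only if its position is $t$ modulo $T$. It keeps that position, and the receivers of its pulse adopt it. Thus the set of occupied positions never gains an element. Let $\Theta$ be the initial, finite, set of positions.

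*Stability.* The largest circular distance between two phases is nonincreasing along solutions. It is a continuous function on the compact state space and vanishes exactly on $\mathcal A$. Hence $\mathcal A$ is Lyapunov stable and strongly forward invariant.

*Attractivity.* The variables $(\sigma,d)$ follow a maximal solution of $\mathcal H_2$. By Theorem III.3, all agents eventually fire exactly at common beats $t_0+n$. Since $T$ is irrational, these beats are distinct and dense modulo $T$.

Choose a beat that is not in $\Theta$ modulo $T$. No tick occurs at that time, so afterwards all bits equal $1$. At the first subsequent tick of a root, all roots tick, by Lemma IV.3. Roots receive pulses only from roots, so they share one position $\theta^*$ from then on.

Choose $\varepsilon\in(0,T)$ such that the arc $[\theta^*-\varepsilon,\theta^*)$ contains no point of $\Theta$. Choose a later beat that lies in this arc modulo $T$. It sets all bits to $1$, and no agent ticks until the time is next equal to $\theta^*$ modulo $T$. At that time the roots tick. Every agent can be reached from a root, so by Lemma IV.3 every agent ticks.

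All positions now equal $\theta^*$, and the solution remains in $\mathcal A$. Thus $\mathcal A$ is GFTA, and it is UGAS by (H3). ∎

**Remark IV.1.** Well-posedness and UGAS imply robustness [12, Lemma 7.20], in the same form as in [2, Lemma 3]. For every rooted digraph and every $\nu>0$, there is an $e^*>0$ such that (3) holds up to an additive error $\nu$ under all disturbances of size at most $e^*$ in the measurements, flows and jumps. This covers small frequency mismatches. It also covers rounding the values of $F$, which turns the response into a finite table. There are finitely many digraphs on $N$ vertices, so $e^*$ can be chosen to depend only on $N$ and $\nu$.

## V. Negative Results

We first show that auxiliary state is necessary. The proof silences the center of a star, a mechanism that Lyu [5] used for a particular inhibitory rule. Here stability itself forces the inhibition.

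**Proposition V.1.** *Suppose that all agents use (1) with a common rule $\mathcal R:[0,1]\rightrightarrows[0,1]$ that has nonempty values and closed graph, and send a pulse at every reset. Assume that there is no Zeno solution on the two-cycle, and that $\mathcal A_s$ is UGAS on the digraph with the single edge $(1,2)$. Then, on some star with edges in both directions, there is a solution that does not converge to $\mathcal A_s$.*

*Proof.* Invariance of $\mathcal A_s$ on the single edge gives $\mathcal R(0)\subset\{0,1\}$. If $1\in\mathcal R(0)$, the two-cycle can jump forever between $(1,0)$ and $(0,1)$. So $\mathcal R(0)=\{0\}$. Since the graph of $\mathcal R$ is closed, $\mathcal R([0,\delta_1])\subset[0,1/4]$ for some $\delta_1\in(0,1/4]$.

Take $\beta$ from (3) for the single edge, and choose $\delta\in(0,\delta_1]$ with $\beta(\delta,0)\le\delta_1$. Let $u_0\in[0,\delta]$ and $u_{n+1}\in\mathcal R(u_n)$. If $u_n\le\delta_1$, then $u_{n+1}\le1/4$, and a solution passes from $(1,u_n)$ to $(1,u_{n+1})$ in one period. The latter state has distance $u_{n+1}$ from $\mathcal A_s$. By induction, $u_n\le\beta(\delta,n)\le\delta_1$ for all $n$. Hence there is an $m$ such that $m$ successive pulses always map $[0,\delta]$ into $[0,\delta/2]$.

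Take a star with $M\ge2/\delta$ groups of $m$ leaves. Start the center at phase $0$ and the groups at phases $0,1/M,\dots,(M-1)/M$. Between the firings of consecutive groups, the center gains phase $1/M\le\delta/2$. Each group returns it to $[0,\delta/2]$. So the center never fires, and the leaves keep their phase differences forever. ∎

**Remark V.1.** Within the algorithms of Section III, the dense discontinuities of $F$ are also needed. Suppose that $F$ were replaced by a nonincreasing function that is continuous on some subinterval of $(0,\rho/2)$ and takes values in $[4/5,1]$ there. Then $4\lambda/F(\lambda)$ would equal a rational number $w/m$ for some $\lambda$ in that subinterval. On a directed cycle of length $m$, let each agent fire with period $F(\lambda)$, at time $4\lambda$ before its in-neighbor. This is a solution of $\mathcal H_w$ and of $\mathcal H_2$ that never synchronizes. The same argument with lag $\lambda$ applies to $\mathcal H_s$.

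## VI. Conclusion

Robust global synchronization of identical, instantaneously coupled PCOs over all rooted digraphs requires neither randomness nor knowledge of the network. A compact auxiliary state and three kinds of pulses suffice (Theorem IV.2), while a common rule acting on the phase alone does not (Proposition V.1).

Two questions remain open. The first is whether (R1)–(R3) can be met on all rooted digraphs with a single kind of pulse. With one kind, we have proved finite-time synchronization on rooted digraphs, and (R3) on strongly connected ones. The second is whether an explicit response curve can give a synchronization time polynomial in $N$.

## References

[1] M. U. Javed, J. I. Poveda, and X. Chen, "A stochastic binary vertex-triggering resetting algorithm for global synchronization of pulse-coupled oscillators," arXiv:2203.06707, 2022.

[2] M. U. Javed, J. I. Poveda, and X. Chen, "Scalable resetting algorithms for synchronization of pulse-coupled oscillators over rooted directed graphs," arXiv:2006.11856, 2020.

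[3] A. V. Proskurnikov and M. Cao, "Synchronization of pulse-coupled oscillators and clocks under minimal connectivity assumptions," arXiv:1510.02338, 2015.

[4] J. I. Poveda and A. R. Teel, "Hybrid mechanisms for robust synchronization and coordination of multi-agent networked sampled-data systems," *Automatica*, vol. 99, 2019.

[5] H. Lyu, "Global synchronization of pulse-coupled oscillators on trees," arXiv:1604.08381, 2016.

[6] J. Klinglmayr, C. Bettstetter, M. Timme, and C. Kirst, "Convergence of self-organizing pulse-coupled oscillator synchronization in dynamic networks," *IEEE Trans. Autom. Control*, vol. 62, no. 4, 2017.

[7] M. Feldmann, A. Khazraei, and C. Scheideler, "Time- and space-optimal clock synchronization in the beeping model," arXiv:2005.07388, 2020.

[8] B. Charron-Bost and L. Penet de Monterno, "Clock synchronization is almost impossible with bounded memory," arXiv:2411.10289, 2024.

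[9] B. Charron-Bost and L. Penet de Monterno, "Self-stabilizing clock synchronization in dynamic networks," arXiv:2207.06243, 2022.

[10] R. E. Mirollo and S. H. Strogatz, "Synchronization of pulse-coupled biological oscillators," *SIAM J. Appl. Math.*, vol. 50, 1990.

[11] J. Kari, "A small aperiodic set of Wang tiles," *Discrete Math.*, vol. 160, 1996.

[12] R. Goebel, R. G. Sanfelice, and A. R. Teel, *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*. Princeton University Press, 2012.

## Appendix

### Proof of Lemma III.1

For each $n\ge2$, the set $K$ is covered by $2^n$ intervals of length $2\cdot10^{-(n+1)!}$. For fixed rationals $q_1,\dots,q_m$, the compact set $q_1K+\dots+q_mK$ is therefore covered by $2^{nm}$ intervals of length $O(10^{-(n+1)!})$. It has measure zero and is nowhere dense. Thus $W$ is a countable union of compact nowhere dense sets $E_1,E_2,\dots$.

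Let $X$ be the set of staircases with the supremum metric. It is a closed convex subset of $C([\rho,1])$, and hence complete. It contains $P\mapsto\rho\,\mu([P,1])$ for every atomless probability measure $\mu$ on $K$.

For any $P\in(\rho,1)$, such a measure can be supported on either side of $P$. So, given $h\in X$ and $P\in(\rho,1)$, there is a $g\in X$ with $g(P)\ne h(P)$. We write $h_\epsilon:=(1-\epsilon)h+\epsilon g$ for the resulting perturbation, where $0\le\epsilon\le1$.

Fix a point $P$ in a gap of $K$ and an index $n$. The set $\{h\in X:h(P)\notin E_n\}$ is open. It is also dense, because $h_\epsilon(P)$ sweeps out a nondegenerate interval as $\epsilon$ ranges over any $[0,\epsilon_0]$ with $\epsilon_0>0$.

Next fix a rational $q\in(0,1)$. The function $P\mapsto h(P)-qP$ is strictly decreasing, positive at $\rho$, and negative at $1$. Its unique zero $P_q(h)$ is a $(1/q)$-Lipschitz function of $h$. So the set $\{h\in X:P_q(h)\notin K\}$ is open. To see that it is dense, perturb $h$ at $P=P_q(h)$. Then $P_q(h_\epsilon)\ne P$ for $\epsilon>0$. As $\epsilon$ ranges over any $[0,\epsilon_0]$, the point $P_q(h_\epsilon)$ therefore sweeps out a nondegenerate interval, which cannot be contained in $K$.

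Taking one point from each gap, all indices $n$, and all rationals $q\in(0,1)$, we obtain countably many open dense subsets of $X$. Condition (a) defines a nonempty open subset of $X$. By the Baire category theorem, some $h$ satisfies (a) and belongs to all of these dense sets.

This $h$ satisfies (b). For $P\in K\setminus\{\rho,1\}$, the interval $(P,1)$ contains a gap, so (b) gives $h(P)>0$. Also $h(P)\le\rho<P$. Thus $h(P)/P$ lies in $(0,1)$. It cannot equal a rational $q$, since $P_q(h)\notin K$. This proves (c). ∎
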